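# An Approximation Scheme for Known-Size M/G/k Scheduling at All Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosof and Hurtado-Lange recently proved that multiserver SRPT never minimizes mean response time in the M/G/$k$ queue. This leaves open how to find a policy that does, even approximately. We solve the approximate problem for preemptive scheduling with known job sizes. For every $k$ and $\epsilon>0$, every load $\rho<1$, and every size distribution with finite mean, we construct a policy within a factor $1+\epsilon$ of optimal. Below a load threshold depending only on $k$ and $\epsilon$, the policy is read from a linear program whose size also depends only on $k$ and $\epsilon$. Above the threshold, SRPT or an explicit variant suffices. For distributions with finite support, the policy and a $(1\pm\epsilon)$-estimate of the optimum are computed in time $f(k,\epsilon)$ times a fixed polynomial in the input length. The function $f$ grows very quickly, so the scheme is not practical as it stands. The key idea is that a scheduler can suspend its plan to finish any job, at a price that does not depend on the size distribution.

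## 1 Introduction

Scheduling reduces delay without adding capacity, so a system designer naturally asks how much it can achieve. With one server, the answer is classical: Shortest Remaining Processing Time (SRPT) is optimal [17], and its mean response time is known exactly [18].

With $k\ge2$ servers, the standard policy is SRPT-$k$, which serves the $k$ jobs of least remaining size. Under tail conditions on job sizes, it is asymptotically optimal as the load $\rho$ tends to 1 [8]. Its behavior at medium load was posed as an open problem in [6]. Grosof and Hurtado-Lange [7] showed that SRPT-$k$ is suboptimal at every load. Their SEK-SMOD policy sometimes serves a large job early, keeping a small job for a server that would otherwise idle.

That result leaves the field without a candidate optimal policy. Its authors propose optimization-based search as a next step, and identify the continuous, infinite-dimensional state space as the obstacle. We show that, up to a factor $1+\epsilon$, the search has bounded dimension. Our contributions are:

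1. We give a $(1+\epsilon)$-optimal policy for the preemptive known-size M/G/$k$, for all $\rho<1$ and all finite-mean size distributions (Theorem 1). Finding it requires at most a bounded number of linear programs of bounded size. Both bounds depend only on $k$ and $\epsilon$.
2. For finitely supported distributions and each fixed $k$, we obtain an efficient polynomial-time approximation scheme for both the optimal policy and its mean response time.
3. We show that the dependence on $k$ can be removed when the load is bounded away from 1 (Corollary 2).

### 1.1 Challenges in approaching the optimum

The obvious approach is to discretize the state space and solve a Markov decision process (MDP). This meets three difficulties.

First, a small error in work need not be a small error in response time. A job that is 99% complete still counts as present. Finishing it first delays other jobs, and these delays can propagate.

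Second, job sizes may span arbitrarily many orders of magnitude. A large job can see an unbounded number of small jobs come and go, so no single time step or size grid suits all distributions.

Third, the required precision grows without bound as $\rho\to1$. Known heavy-traffic bounds do not cover this range uniformly. Their error has order $k\ln\frac1{1-\rho}$, which for heavy-tailed sizes can be the order of the optimal mean number of jobs itself.

### 1.2 Overcoming challenges

We remove rounding errors with *buyouts*. To buy out a job, the policy freezes its state and sends new arrivals to an auxiliary queue. It serves the chosen job whenever that queue is empty. Since arrivals are Poisson, it can then resume as if no time had passed. The auxiliary queue is insensitive, so the cost per unit of work has a bound that does not involve the size distribution.

We handle the range of sizes by grouping jobs into boundedly many well-separated *levels*. Each level either covers a bounded range of sizes or carries little load. Our linear program has a separate family of balance equations for each level, so the ratios between time scales never enter. Whenever a level changes, our policy buys out the lower levels and redraws their state. This makes the program's solution exactly stationary, with no need for mixing estimates.

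At very high load, buyouts are too expensive, and we extend the idea behind SEK instead. We slow down small jobs so that spare capacity nearly always fits on one server, and we hold a few larger jobs to absorb the rest. The largest jobs then see essentially a single-server SRPT queue.

## 2 Prior work

### 2.1 Multiserver SRPT

Under adversarial arrivals, no online policy has a bounded competitive ratio on multiple servers [13]. In the M/G/$k$, the mean number of jobs under SRPT-$k$ exceeds that under resource-pooled SRPT by $O(k\ln\frac1{1-\rho})$ [8, 19]. Hong and Scully [10] state the bound $3.775(k-1)\ln\frac1{1-\rho}$, which gives heavy-traffic optimality when $\mathbb E[S^2(\ln S)^+]<\infty$. Uniformly over loads and distributions, these bounds give a ratio of $O(k)$. Our Lemma 6 refines their method, which combines work decomposition with the work-integral-number equality (WINE) [19].

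Grosof and Hurtado-Lange [7] improve strictly on SRPT-$k$, without bounding the remaining distance to the optimum. Wang and Grosof [22] give lower bounds for all policies, and ask how much improvement is possible at moderate load. To our knowledge, no earlier upper and lower bounds meet to arbitrary precision with a comparable complexity guarantee.

### 2.2 Approximation schemes and approximate control

Bansal [3] gave a quasi-polynomial approximation scheme for offline preemptive flow time on a fixed number of machines. For batches of stochastic jobs, recent work gives hardness results [16] and a quasi-polynomial scheme for Bernoulli sizes [11]. These problems have finitely many jobs and no unknown future arrivals.

Truncation of queueing MDPs is classical [20], and diffusion approximations support computation for large parallel-server systems [2]. Our concern is an error bound and a problem size that are both uniform over size distributions.

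### 2.3 Tools that we borrow

Linear programs for average-cost control go back to Manne [14]. Separate balance equations for fast and slow dynamics appear in the theory of singularly perturbed MDPs [1]. We create gaps between levels with the shifting technique [9], and use Erlang's method of phases. Holding jobs to prevent idleness is the safety-stock idea of heavy-traffic control [5].

## 3 Model and definitions

Jobs arrive in a Poisson process of rate $\lambda>0$. Their sizes $S>0$ are i.i.d. with distribution $F_S$ and are known on arrival. There are $k\ge2$ servers, each of speed $1/k$, and $\rho=\lambda\mathbb E[S]<1$. The *load* of a class of jobs is the rate at which it brings work. We write $\rho_x=\lambda\mathbb E[S\mathbf 1\{S\le x\}]$.

The system starts empty. A policy assigns each job $j$ a rate $u_j(t)\in[0,1/k]$, with $\sum_ju_j(t)\le1$. It may use the entire past, randomize, and idle, but it cannot see future arrivals. It is *integral* if all rates lie in $\{0,1/k\}$. Our lower bounds cover all policies, and the policies in our main result are integral.

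### 3.1 Defining buyouts

The *symmetric queue* keeps its jobs in positions $1,2,\dots$ and serves the first $k$. An arrival that finds $j$ jobs is inserted at a uniformly random position in $\{1,\dots,\min(j+1,k)\}$.

For every finite-mean size distribution, its stationary number of jobs has the same law as in the M/M/$k$ queue with load $\rho$ ([12, Section 3.3], [4]). Its probability $P_0$ of being empty and its mean number of jobs $N_0$ therefore satisfy
$$\frac1{P_0}\le\frac{e^k}{1-\rho},\qquad N_0\le k\rho+\frac{\rho}{1-\rho}.\tag{1}$$

**Definition 1.** To *buy out* a job, freeze all other jobs present and all internal clocks of the policy. Send new arrivals to an initially empty symmetric queue, which has use of all servers. Serve the chosen job whenever that queue is empty. When the job completes, unfreeze the system.

The symmetric queue is empty when a buyout ends. We call time outside buyouts *main time*. Several buyouts requested at once are performed consecutively.

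### 3.2 Defining the Layered LP policy

Fix a rational $\rho_*<1$ and an accuracy $\delta\in(0,1]$ with $1/\delta$ an integer. Assume $\rho\le\rho_*$, and set
$$\kappa=\left\lceil\frac{k(k+3)3^k}{(1-\rho_*)^2}\right\rceil,\qquad M_0=(1+1/\delta)^\kappa,\qquad n=\frac{8\kappa M_0}{\delta},\qquad\eta=\frac1n.$$

A job with $(1+\eta)^i\le S<(1+\eta)^{i+1}$, where $i\in\mathbb Z$, has *nominal size* $s=(1+\eta)^{i-1}$. Thus
$$(1+\eta)s\le S\le2s,\qquad S-s\le2\eta S.\tag{2}$$

**Definition 2 (Levels).** For $i\in\mathbb Z$, window $i$ contains the jobs with nominal size in $[n^{6i},n^{6(i+1)})$. Choose the residue modulo $n$ whose windows have least total load, and call their jobs *outliers*. The other windows form *blocks* of $n-1$ consecutive windows.

For each positive multiple of $\eta$ below the total load of the blocks, mark the first block at which the cumulative load reaches that multiple. Each marked block is a *narrow level*. Each maximal run of unmarked blocks is a *light level*. Omit levels of zero load, and number the others in increasing order of size.

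The following properties are immediate.

- Outliers have load at most $\eta\rho$, and each light level has load at most $\eta$.
- There are at most $2n$ levels, and a narrow level has at most $n^4$ nominal sizes.
- Nominal sizes in different levels differ by a factor of at least $n^6$.

We now describe a finite model, in which each job *type* $i$ has a model size $s_i$ and an arrival rate $\lambda_i$. A narrow level has one type for each nominal size, with that size and its true arrival rate. A light level $\ell$ has just one type. If $Y_\ell$ denotes the nominal size of a random arrival to that level, this type has model size 1 and arrival rate $\lambda\,\mathbb P(\text{level }\ell)\,\mathbb E[Y_\ell]$.

Fix an integer $M$ with $1\le M\le M_0$. A *state* $z$ is a multiset of $|z|\le M$ virtual jobs, with at most one in each light level. Each virtual job has a type and a phase in $\{1,\dots,n^3\}$. We write $z_{\ge\ell}$ for the part of $z$ at levels $\ell$ and above. There are two kinds of action $a$.

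- **Serve a set of at most $k$ jobs.** Each served job of type $i$ ends its phase at rate $n^3/(ks_i)$, and leaves after its last phase. Type $i$ jobs arrive in phase 1 at rate $\lambda_i$, whenever the result is a valid state. The cost rate is $c(z,a)=|z|+\kappa M\mathbf 1\{|z|=M\}$.
- **Drop one job.** If this job has type $i$, it leaves at rate $1/s_i$. No other transition occurs. The cost rate is $c(z,a)=|z|+3\kappa M$.

Let $G^a_\ell$ be the generator containing only the transitions of level $\ell$ under action $a$.

**Definition 3 (Layered LP).** Let $g_M$ be the minimum of $\sum_{z,a}p(z,a)c(z,a)$ over probability distributions $p$ such that
$$\sum_{z,a}p(z,a)\,(G^a_\ell f)(z)=0\quad\text{for every level $\ell$ and every function $f$ of $z_{\ge\ell}$.}\tag{3}$$

It suffices to impose (3) for indicator functions, so the size of this program is bounded in terms of $k,\rho_*,\delta$. It is feasible: put all mass on serving nothing in a state that admits no arrival.

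To turn a solution into a policy, add null transitions so that level $\ell$ has constant total rate $\omega_\ell=(n^3+1)/\min_i s_i$, where $i$ ranges over its types. This is possible because $\sum_i\lambda_is_i\le1$. We call any of these transitions, null or otherwise, an *event* of level $\ell$.

Each level also has a *time unit* $\tau_\ell$. For a narrow level, $\tau_\ell=1$. For a light level, $\tau_\ell$ is the nominal size of its job if it has one, and $\mathbb E[Y_\ell]$ otherwise.

**Definition 4 (LLP).** Choose $M$ minimizing $g_M$, and let $p$ be an optimal solution. Define a law $\mu$ by drawing $(z,a)$ from $p$, and giving the job in each occupied light level $\ell$ an independent nominal size from the size-biased law of $Y_\ell$. The *Layered LP policy* (LLP) draws its initial virtual state from $\mu$, and proceeds in main time as follows.

1. Events of level $\ell$ occur at their model rates divided by $\tau_\ell$. Arrival events are triggered by real arrivals, which have exactly the required rates. The real job is then attached to the new virtual job. Other events use independent clocks.
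2. After each event of level $\ell$, erase all lower levels. Redraw them, their nominal sizes, and the action from $\mu$, conditional on the new $z_{\ge\ell}$.
3. Serve a real job whenever its virtual job is served. Initial and redrawn virtual jobs have no real job attached. A server idles if its virtual job has no unfinished real job.
4. Buy out every arrival that is not admitted to the virtual state, including all outliers. Also buy out any unfinished real job whose virtual job leaves or is erased.

### 3.3 Defining Paced SRPT

For very high loads, let $w$ be the least positive integer with $2^{-w^2}\le1-\rho$. Set
$$m=24k^2w,\qquad x_0=\inf\{x:\rho_x\ge1-\tfrac1{2k}\},\qquad x_1=8mw^2x_0,$$
$$\theta=2^{3w-3},\qquad b=\inf\{x:\rho_x\ge\rho_{x_1}+w^{-7}/4\}.$$
We use the next policy only when $w$ is large and $1-\rho_{x_1}\ge w^{-7}$. All of these thresholds are then finite.

**Definition 5 (Paced SRPT).** There are $k+w$ tokens. An arrival of size $S\in(x_1,b]$ takes a free token if one exists. The token becomes free exactly $\theta S$ time later, even if the job completes earlier.

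A job is *short* if its remaining size is at most $x_0$. It is *held* if it has a token and is not short. Any other job is *medium* if its remaining size is at most $b$, and *long* otherwise. Add $k$ dummy long jobs of infinite size, whose service represents idling.

The $m$ smallest short jobs, or all short jobs if there are fewer, receive rate $1/m$ each. The remaining capacity is assigned greedily, at most $1/k$ per job, in this order:

1. medium jobs, smallest first;
2. the smallest long job;
3. held jobs, in arrival order;
4. the other long jobs, smallest first.

Here "smallest" refers to remaining size, with ties broken by arrival time. We call this the *fractional rule*. Paced SRPT simulates it and divides time into slots of length $1/\lambda$. In each slot, it gives every job the work that the fractional rule gave it in the previous slot. McNaughton's wrap-around rule [15] does this integrally.

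### 3.4 Defining performance measures

Let $N(t)$ be the number of jobs present. Define
$$N^\pi=\limsup_{t\to\infty}\frac1t\,\mathbb E^\pi\!\int_0^tN,\qquad N^*=\inf_\pi\,\liminf_{t\to\infty}\frac1t\,\mathbb E^\pi\!\int_0^tN.$$
We set $\mathbb E[T^\pi]=N^\pi/\lambda$ and $\mathbb E[T^{OPT}]=N^*/\lambda$. By Little's law, this agrees with stationary mean response time for positive recurrent policies. Each job stays for at least $kS$ time, so $N^*\ge k\rho$.

## 4 Main result

**Theorem 1.** *For every $k\ge2$ and $\epsilon\in(0,1)$, there is a constant $C(k,\epsilon)$ with the following property. For all $\lambda$ and $F_S$ with $\rho<1$, an explicitly selected policy $\pi$ among SRPT-$k$, Paced SRPT, and LLP satisfies*
$$\mathbb E[T^\pi]\le(1+\epsilon)\,\mathbb E[T^{OPT}].$$
*When $\pi$ is LLP, it is found by solving at most $C(k,\epsilon)$ linear programs, each with at most $C(k,\epsilon)$ variables and constraints.*

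*Suppose also that $F_S$ has finite support, and that $\lambda$ and $F_S$ are given by rationals of total length $I$. Then a description of $\pi$, and a number within a factor $1\pm\epsilon$ of $\mathbb E[T^{OPT}]$, can be computed in time $f(k,\epsilon)\,I^{O(1)}$. Here $f$ is computable and the exponent is an absolute constant.*

**Corollary 2.** *Restrict to loads $\rho\le\rho_*<1$, and allow the symmetric queue as a fourth policy. Then $C$ and $f$ can be chosen to depend only on $\rho_*$ and $\epsilon$, and not on $k$.*

Both are proved in Section 5.3.

### 4.1 Proof outline

Section 5 treats loads $\rho\le\rho_*$. Lemmas 1–3 show that LLP nearly achieves the value of the Layered LP. Lemmas 4 and 5 use the dual program to show that no policy does much better.

Section 6 treats loads near 1, where we compare with the resource-pooled single-server queue. Lemma 9 shows that SRPT-$k$ or Paced SRPT is within $1+\epsilon$ of that lower bound. Its load threshold does not depend on $F_S$, so we can take that threshold as $\rho_*$.

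Throughout, we use that the largest job size among arrivals by time $t$ has expectation $o(t)$, since $\mathbb E[S]<\infty$.

## 5 Bounded-load proofs

### 5.1 Achieving the value of the program

**Lemma 1 (Price of a buyout).** *Suppose $\rho\le\rho_*$ and at most $M+1$ jobs are present whenever a buyout begins. Then arrivals in main time form a Poisson process with the original rate and size distribution. If $N_{\rm main}$ is the number of jobs in main time and $V(t)$ is the work bought out by main time $t$, then*
$$\mathbb E\int_0^tN\le\mathbb E\int_0^tN_{\rm main}+\kappa M\,\mathbb E[V(t)].$$

*Proof.* Buyouts begin and end at stopping times. The first claim follows from the strong Markov property of the arrival process.

A buyout of remaining work $v$ lasts until the symmetric queue has been empty for a total time $kv$. It thus contains $\lambda kv$ busy periods in expectation. By renewal-reward, a busy period has mean length $(1-P_0)/(\lambda P_0)$, and the integral of its number of jobs has mean $N_0/(\lambda P_0)$.

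The buyout therefore has mean duration $kv/P_0$. By (1), its expected contribution to $\int N$ is at most
$$\frac{kv(M+1+N_0)}{P_0}\le Mv\,\frac{k(2+N_0)}{P_0}\le\kappa Mv.$$
Sum over buyouts, and note that real time reaches $t$ no later than main time does. ∎

**Lemma 2 (Exact stationarity).** *Under LLP, the virtual state, its nominal sizes, and the action have joint law $\mu$ at every main time.*

*Proof.* Fix a level $\ell$, and weight $\mu$ by the event rate $\omega_\ell/\tau_\ell$. We show that this weighted measure is finite and is preserved by an event of level $\ell$. Summing over levels then gives a finite invariant measure for the jump chain. This rules out explosion and shows that $\mu$ is stationary.

For a narrow level, the weight is constant. For a light level, the factor $1/\tau_\ell$ undoes the size-biasing and leaves a constant $1/\mathbb E[Y_\ell]$, whether or not the level is occupied. In both cases, the weighted measure is a constant multiple of a probability law $\mu_\ell$. This law equals $\mu$, except that if level $\ell$ is light, its job has nominal size distributed as $Y_\ell$ itself.

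Under $\mu_\ell$, the pair $(z,a)$ has law $p$. An event changes $z_{\ge\ell}$ according to the kernel $\mathrm{Id}+G^a_\ell/\omega_\ell$, which does not depend on the nominal sizes in light levels. By (3), the law of $z_{\ge\ell}$ is preserved.

Sizes at higher levels are untouched. If level $\ell$ is light and is occupied after the event, its job is either the old occupant or a new arrival. In both cases its nominal size is an independent copy of $Y_\ell$. Finally, the redraw restores the conditional law of the lower levels and the action. Hence $\mu_\ell$ is preserved. ∎

**Lemma 3.** *$N^{LLP}\le(1+\delta/4)\,g_M+\delta\rho/2$.*

*Proof.* We have $N_{\rm main}\le|z|\le M$, so Lemma 1 applies. We bound the expected work bought out per unit of main time, by source.

- **Outliers.** These contribute at most $\eta\rho$.
- **Full states and drop actions.** Under a serve action with $|z|=M$, rejected arrivals contribute at rate at most 1. Under a drop action, arrivals contribute at most 1. The dropped job contributes at most 2, because it leaves at rate $1/s$ and has size at most $2s$. Multiplied by $\kappa M$, these bounds equal $c(z,a)-|z|$.
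- **Occupied light levels.** Each has load at most $\eta$, so their rejected arrivals contribute at most $\eta|z|$.
- **Erased jobs.** For a job of nominal size $s$, each higher level has event rate at most $(n^3+1)/(n^6s)$. There are at most $2n$ levels, and the job has size at most $2s$. It contributes at most $8/n^2\le\eta$, for a total of at most $\eta|z|$.
- **Early virtual completions.** A job's phases end at rate $n^3/s$ per unit of virtual work. The work $X$ needed for all phases is therefore Erlang, with mean $s$ and variance $s^2/n^3$. By (2),
$$\mathbb E[(S-X)^+\mid S]\le(S-s)+s/n^{3/2}\le3\eta S.$$
These jobs contribute at most $3\eta\rho$.

By Lemma 2, $\mathbb E[c(z,a)]=g_M$, and hence $\mathbb E|z|\le g_M$. Lemma 1 gives
$$N^{LLP}\le g_M+\kappa M\eta\,(4\rho+2g_M).$$
The claim follows from $\kappa M\eta\le\delta/8$. ∎

### 5.2 Lower bound for every policy

**Lemma 4.** *For every policy and every $M\le M_0$,*
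$$g_Mt\le\mathbb E\int_0^t\big(\min(N,M)+\kappa M\mathbf 1\{N\ge M\}\big)+\delta\rho t+o(t).$$

*Proof.* By linear programming duality, there are functions $f_\ell$ of $z_{\ge\ell}$ such that
$$c(z,a)+\sum_\ell(G^a_\ell f_\ell)(z)\ge g_M\quad\text{for all }(z,a).\tag{4}$$
Subtracting a function of $z_{\ge\ell+1}$ from $f_\ell$ does not affect (4). We may therefore assume that $f_\ell=0$ when level $\ell$ is empty.

Let $\Lambda=4\kappa M$. Apply (4) to the action that drops a job $j$ of level $\ell$. Since $g_M\ge0$ and $c\le\Lambda$, removing $j$ lowers $f_\ell$ by at most $\Lambda$ times its model size. Equivalently, it lowers $\tau_\ell f_\ell$ by at most $\Lambda$ times its nominal size $s(j)$. Removing the jobs one at a time gives
$$\tau_\ell f_\ell(z)\le\Lambda\sum_{j\text{ at level }\ell}s(j).\tag{5}$$

**A shadow process.** Run the given policy, and build a virtual state $z(t)$ alongside it, initially empty.

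- Each non-outlier arrival receives a virtual copy, if the result is a valid state.
- The copy of job $j$ ends phases at rate $u_j(t)n^3/s(j)$, using independent clocks.
- If the real job completes first, its copy is removed immediately.
- Whenever a level changes, all lower levels are erased and left empty.

The shadow does not affect the policy. Every copy belongs to a job that is still present, so $|z|\le\min(N,M)$.

**A potential function.** Let $\Phi=\sum_\ell\tau_\ell f_\ell(z_{\ge\ell})$. Each job causes at most $n^3+1$ changes, each of magnitude at most a constant times its size, plus a constant. The jumps of $\Phi$ up to time $t$ are thus absolutely summable in expectation.

A change at level $\ell$ leaves the higher terms of $\Phi$ fixed and sets the lower terms to zero. We split the expected change of $\Phi$ into three parts.

First, arrivals and phase completions at level $\ell$ change the $\ell$th term. In a light level, the factor $\tau_\ell$ converts the true rates into the model rates. The vector $(ku_j)_{j\in z}$ lies in $[0,1]^{|z|}$ and has sum at most $k$, so it is a convex combination of serve actions. By (4), these changes have total drift at least
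$$g_M-|z|-\kappa M\mathbf 1\{|z|=M\}.$$

Second, a copy is removed early only if its Erlang work $X$ exceeds $S\ge(1+\eta)s$. By Chebyshev's inequality, this has probability at most $1/(n^3\eta^2)=\eta$. Each removal lowers its own term by at most $\Lambda s$. The expected loss by time $t$ is at most $\Lambda\eta\rho t$.

Third, a change caused by a job of nominal size $s$ erases at most $M$ jobs, each of nominal size at most $s/n^6$. By (5), the total loss due to this job is at most $(n^3+1)\Lambda Ms/n^6\le\Lambda\eta s$. The expected loss by time $t$ is again at most $\Lambda\eta\rho t$.

Since $\Phi(0)=0$ and $2\Lambda\eta\le\delta$, we obtain
$$\mathbb E[\Phi(t)]\ge g_Mt-\mathbb E\int_0^t\big(|z|+\kappa M\mathbf 1\{|z|=M\}\big)-\delta\rho t.$$
By (5), $\Phi(t)$ is at most $\Lambda M$ times the largest job size so far. Hence $\mathbb E[\Phi(t)]\le o(t)$, and the claim follows from $|z|\le\min(N,M)$. ∎

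We know nothing about the tail of $N$ under an optimal policy, so the penalty in Lemma 4 need not be small for any particular $M$. We average over $M$ instead.

**Lemma 5.** *$\min_{M\le M_0}g_M\le(1+2\delta)N^*$.*

*Proof.* Choose $M$ at random with
$$\mathbb P(M\ge j)=q_j:=(1+\delta-\delta j^{1/\kappa})^+.$$
Then $q_1=1$ and $q_{M_0}=0$. For each fixed integer $N\ge0$,
$$\mathbb E_M\big[\min(N,M)+\kappa M\mathbf 1\{N\ge M\}\big]=\sum_{j=1}^N\big(q_j+\kappa j(q_j-q_{j+1})\big).$$
If $q_j>0$, concavity of $j^{1/\kappa}$ gives
$$\kappa j(q_j-q_{j+1})\le\delta j^{1/\kappa}=1+\delta-q_j.$$
If $q_j=0$, the summand vanishes. The sum is therefore at most $(1+\delta)N$.

Average Lemma 4 over $M$, divide by $t$, and take the lower limit and then the infimum over policies. This gives $\min_Mg_M\le(1+\delta)N^*+\delta\rho$. Finally, $\rho\le N^*$. ∎

### 5.3 Proof of Theorem 1

Let $w_0(k,\epsilon)$ be the constant from Lemma 9 below, and set $\rho_*=1-2^{-w_0^2}$.

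If $\rho>\rho_*$, then $w>w_0$. Lemmas 7 and 9 select a policy $\pi$ with
$$N_1\le N^*\le N^\pi\le(1+\epsilon)N_1,$$
where $N_1$ is the integral in (6). Our estimate is $N_1/\lambda$.

If $\rho\le\rho_*$, use LLP with $\delta=1/\lceil4/\epsilon\rceil$, and let $g=\min_Mg_M$. Lemmas 3 and 5 give
$$N^*\le N^{LLP}\le(1+\delta/4)g+\delta N^*/2\le(1+4\delta)N^*.$$
The same inequalities give $(1-\delta)N^*\le g\le(1+2\delta)N^*$. Our estimate is $g/\lambda$. The number and size of the programs depend only on $k$ and $\epsilon$.

For finite rational input, the thresholds, nominal sizes, and levels are found by sorting and rational arithmetic. Each nominal size has $O(nI\log n)$ bits. The programs have bounded dimension, and coefficients whose length is polynomial in $I$ for fixed $n$. The integral $N_1$ is a sum of explicit rationals, one for each interval cut out by the support. This gives the stated running time. ∎

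*Proof of Corollary 2.* If $k\ge1/(\epsilon(1-\rho_*))$, then (1) gives $k\rho\le N^*\le N_0\le(1+\epsilon)k\rho$. Use the symmetric queue and the estimate $k\rho/\lambda$. Apply Theorem 1 to the finitely many smaller values of $k$. ∎

## 6 High-load proofs

### 6.1 Comparison with the pooled queue

Define
$$\sigma_x=\frac\lambda2\,\mathbb E[\min(S,x)^2],\qquad N_1=\int_0^\infty\frac{\sigma_x}{x^2(1-\rho_x)}\,dx.\tag{6}$$
This is the mean number of jobs under SRPT on one server of speed 1 [18, 19]. We verify the part of this fact that we need in Lemma 7.

Let $r_j$ be the remaining size of job $j$. Write $i\prec j$, and say that $i$ *precedes* $j$, if $i$ has smaller remaining size, with ties broken by arrival time. We regard all unused capacity as serving one dummy job with $r=\infty$.

**Lemma 6.** *Consider a policy whose rates change finitely often in bounded time intervals. Suppose every job receiving service, including the dummy, is preceded by at most $D$ jobs. Suppose also that, outside an event $\mathrm{Fail}(t)$, all of these preceding jobs have remaining size at most $b\in(0,\infty]$. With $\gamma=1-\lambda\mathbb E[S\mathbf 1\{S<b\}]$,*
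$$N^\pi\le N_1+D\left(2+\ln\frac1\gamma+\frac{\limsup_t\mathbb P(\mathrm{Fail}(t))}{1-\rho}\right).$$

*Proof.* Let $W_x=\sum_jr_j\mathbf 1\{r_j\le x\}$. Let $I_x=\sum_ju_j\mathbf 1\{r_j>x\}$, including the dummy. The quantity $W_x^2/2$ changes in three ways.

- Arrivals give it drift $\rho_xW_x+\frac\lambda2\mathbb E[S^2\mathbf 1\{S\le x\}]$.
- Service lowers it at rate $(1-I_x)W_x$.
- When a remaining size crosses $x$ from above, it jumps by $xW_x^-+x^2/2$. Here $W_x^-$ is the value just before the crossing, and simultaneous crossings are taken in the order $\prec$.

At most $\lambda t\,\mathbb P(S>x)$ crossings occur by time $t$ in expectation. Since $W_x(0)=0$,
$$(1-\rho_x)\,\mathbb E\int_0^tW_x\le t\sigma_x+\mathbb E\int_0^tI_xW_x+x\,\mathbb E\sum_{\rm crossings}W_x^-.\tag{7}$$

Divide by $x^2(1-\rho_x)$ and integrate over $x$. On the left, use WINE: $\int_0^\infty W_xx^{-2}dx=N$. In the crossing term for job $j$, substitute $x=r_j(t')$, so that $|dx|=u_j\,dt'$. On each sample path, $W_x^-=\sum_{i\prec j}r_i$ except at finitely many $x$. We obtain
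$$\mathbb E\int_0^tN\le tN_1+\mathbb E\int_0^t\sum_ju_j\sum_{i\prec j}h(r_i,r_j),\tag{8}$$
where, for $y\le r$,
$$h(y,r)=\int_y^r\frac{y\,dx}{x^2(1-\rho_x)}+\frac{y}{r(1-\rho_r)}=\int_0^1\frac{dv}{1-\rho_{\min(y/v,\,r)}}.$$
The last form shows that $h$ is nondecreasing in $y$ and is at most $1/(1-\rho_r)$.

Put $\varphi(r)=1/(1-\rho_r)$ for $r\le b$, and $\varphi(r)=h(b,r)$ for $r>b$. The last integrand in (8) is then at most
$$D\sum_ju_j\varphi(r_j)+\frac{D\,\mathbf 1\{\mathrm{Fail}\}}{1-\rho}.$$

We next average the first term. Capacity is unused only when at most $D$ jobs are present. Looking back to the last such time, the total work at time $t$ is at most the work in the pooled queue plus $D$ times the largest size so far. This has expectation $o(t)$. The dummy therefore receives expected work $(1-\rho)t+o(t)$.

Each real job passes through each remaining size at most once. Hence the upper long-run average of $\mathbb E\sum_ju_j\varphi(r_j)$ is at most $\int\varphi\,d\nu$, where $\nu$ has density $\lambda\mathbb P(S>r)$ on $(0,\infty)$ and mass $1-\rho$ at $\infty$. This probability measure satisfies
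$$\nu((x,\infty])=1-\rho_x-\lambda x\,\mathbb P(S>x).\tag{9}$$

For $r<b$, we have $1-\rho_r\ge\max(\nu((r,\infty]),\gamma)$. Thus
$$\int_{(0,b)}\varphi\,d\nu\le\int_0^1\frac{dv}{\max(v,\gamma)}=1+\ln\frac1\gamma.$$
If $b=\infty$, the atom at $\infty$ contributes 1. If $b<\infty$, Tonelli's theorem and (9) give
$$\int_{(b,\infty]}\varphi\,d\nu=\int_b^\infty\frac b{x^2}\cdot\frac{\nu((x,\infty])+\lambda x\,\mathbb P(S>x)}{1-\rho_x}\,dx=1.$$
Substituting these bounds into (8) proves the lemma. ∎

**Lemma 7.** *$N^*\ge N_1\ge\frac12\ln\frac1{1-\rho}$.*

*Proof.* Single-server SRPT minimizes $N(t)$ at every time among all schedules of total rate at most 1 [17]. It suffices to bound its lower long-run average.

Under this policy, the last two terms of (7) vanish. The difference between the two sides of (7) is $\mathbb E[W_x(t)^2]/2$, plus $x^2/2$ times the expected number of jobs with $r_j(t)>x$. The first quantity is bounded, since $W_x$ is at most $x$ plus the work in an M/G/1 queue fed only by sizes at most $x$. The second is $o(t)$, since the expected total work is $o(t)$. So the long-run average of $\mathbb E[W_x]$ is $\sigma_x/(1-\rho_x)$. WINE and Fatou's lemma give $N^*\ge N_1$.

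For the second inequality, let $\psi(x)=\int_0^x\sigma_yy^{-2}dy$. Direct integration gives
$$\psi(x)=\lambda\mathbb E\Big[\Big(S-\frac{S^2}{2x}\Big)\mathbf 1\{S\le x\}\Big]+\frac{\lambda x}2\mathbb P(S>x)\le\rho_x+\frac{1-\rho_x}2,$$
and $\psi(\infty)=\rho$. Thus $1-\rho_x\le2(1-\psi(x))$, and
$$N_1\ge\int_0^\rho\frac{d\psi}{2(1-\psi)}=\frac12\ln\frac1{1-\rho}.\qquad∎$$

### 6.2 Held jobs rarely run out

**Lemma 8.** *Suppose $1-\rho_{x_1}\ge w^{-7}$, and $w$ is sufficiently large in terms of $k$ alone. Under the fractional rule of Definition 5,*
$$\limsup_{t\to\infty}\mathbb P(\text{fewer than $k$ jobs are held at time }t)\le1-\rho.$$

*Proof.* This event requires that fewer than $k$ tokens are in use, or that the owner of a token in use has already become short.

**Too few tokens.** The tokens form an Erlang loss system with $B=k+w$ servers and offered load $A\ge\theta w^{-7}/4$. For any holding time distribution with finite mean, the limiting probability of $j$ busy servers is proportional to $A^j/j!$ [21]. It is therefore at most $(B/A)^{B-j}$. For large $w$, we have $B/A\le2^{-2w}$. Fewer than $k$ tokens are then in use with limiting probability at most $k2^{-2w^2}$.

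**An owner becomes short.** Let $Z(t)$ count the jobs of size $S\le x_0$ that arrived in $(t-mS,t]$. They are served at rate at most $1/m$, so they are all still present.

A held job is served only after a long job, possibly a dummy, has received rate $1/k$. This requires $Z(t)<m(1-1/k)$. We call such a time *slack*.

For $t\ge mx_0$, the variable $Z(t)$ is Poisson with mean in $[m(1-\frac1{2k}),m]$. The Poisson lower-tail bound gives
$$\mathbb P(t\text{ is slack})\le e^{-m/(8k^2)}=e^{-3w}.$$

Condition on all arrivals of size above $x_0$. These determine the tokens and are independent of $Z$. Consider an owner of size $s>x_1$ that arrived after time $mx_0$. To become short while it has its token, it must receive work $s-x_0\ge s/2$ at rate at most $1/k$. Its token period must therefore contain at least $s$ slack time.

Let $d=mx_0$. Cover the token period by $q\le2\theta s/d$ consecutive intervals of length $d$, and let $U_i\in[0,1]$ be the slack fraction of interval $i$. Each $U_i$ depends only on arrivals in its interval and the preceding $d$ time units. So the $U_i$ with even indices are independent, as are those with odd indices.

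Since $\mathbb E[e^{U_i}]\le\exp(2e^{-3w})$, the Cauchy–Schwarz inequality gives
$$\mathbb E\exp\Big(\tfrac12\sum_iU_i\Big)\le\exp(qe^{-3w})\le\exp\Big(\frac s{4d}\Big).$$
By Markov's inequality and $s/d\ge8w^2$,
$$\mathbb P\Big(\sum_iU_i\ge s/d\Big)\le e^{-s/(4d)}\le e^{-2w^2}.$$

For $t>\theta b+mx_0$, every current owner arrived after time $mx_0$. A union bound over the owners gives a total limiting probability of at most
$$k2^{-2w^2}+(k+w)e^{-2w^2}\le2^{-w^2}\le1-\rho.\qquad∎$$

### 6.3 Choosing the policy

**Lemma 9.** *There is a computable integer $w_0(k,\epsilon)$, independent of $F_S$, such that the following holds for $w\ge w_0$. Let $\pi$ be SRPT-$k$ if $1-\rho_{x_1}<w^{-7}$, and Paced SRPT otherwise. Then $N^\pi\le(1+\epsilon)N_1$.*

*Proof.* By the choice of $w$,
$$(w-1)^2\ln2\le\ln\frac1{1-\rho}\le w^2.$$
Take $w$ large enough that Lemma 8 applies and $2(1-\rho)\le w^{-7}\le1/(4k)$.

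**Case $1-\rho_{x_1}<w^{-7}$.** Jobs smaller than $x_0$ have load at most $1-\frac1{2k}$. Jobs with size in $[x_0,x_1]$ therefore have load at least $1/(4k)$. So $\sigma_x\ge x_0/(8k)$ for $x\ge x_1$. Restricting (6) to this range gives
$$N_1\ge\frac{w^7x_0}{8kx_1}=\frac{w^4}{1536k^3}.$$
Apply Lemma 6 to SRPT-$k$ with $D=k$, $b=\infty$, and no failure event. It gives $N^\pi-N_1\le k(2+w^2)$. Hence $N^\pi/N_1\le1+O(k^4/w^2)$.

**Case $1-\rho_{x_1}\ge w^{-7}$.** We check the hypotheses of Lemma 6 for the fractional rule.

A served short job is preceded by fewer than $m$ jobs. If any other job $j$ is served, there are fewer than $m$ short jobs and at most $k+w$ held jobs. Every medium or long job that precedes $j$ also comes earlier in the greedy order. Each of these receives rate $1/k$, so there are fewer than $k$. We may thus take
$$D=m+2k+w\le26k^2w.$$

A job of remaining size above $b$ precedes a served job only if the allocation reaches step 4. In that case all held jobs receive rate $1/k$ with capacity left over, so fewer than $k$ jobs are held. Take this last event as $\mathrm{Fail}(t)$, and apply Lemma 8. The definition of $b$ gives $\gamma\ge w^{-7}/2$.

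Passing from the fractional rule to slots delays each completion by at most $2/\lambda$. This adds at most 2 to the mean number of jobs. Altogether,
$$N^\pi\le N_1+26k^2w\big(3+\ln(2w^7)\big)+2.$$
Lemma 7 gives $N_1\ge(w-1)^2/3$. Hence $N^\pi/N_1\le1+O(k^2\ln w/w)$.

The implied constants in both cases are absolute. A value of $w_0$ polynomial in $k/\epsilon$ therefore suffices. ∎

## 7 Discussion of practical considerations

**Size of the programs.** Our bound on $C(k,\epsilon)$ is triply exponential in a polynomial of $k/\epsilon$. We have not tried to optimize it, and we report no numerical experiments. The theorem shows that extreme size variability and extreme load do not increase the dimension needed for a given relative accuracy.

**Information required.** The policies need $\lambda$ and $F_S$. Rescaling all rates within one level does not change (3). Once the levels are fixed, the Layered LP therefore depends on the workload only through the nominal loads of boundedly many size ranges.

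**Use as a benchmark.** The quantities $g/((1+2\delta)\lambda)$ and $N_1/\lambda$ are lower bounds on the mean response time of every policy, and each is nearly tight in its range of loads. In principle, they determine how far SRPT-$k$ or SEK is from optimal to any desired precision, given the performance of those policies.

## 8 Conclusion

For each number of servers, optimal preemptive scheduling in the known-size M/G/$k$ can be approximated to any relative accuracy, uniformly over loads and finite-mean size distributions. At bounded loads, buyouts reduce the problem to linear programs of bounded size. At higher loads, an explicit policy is close to the pooled lower bound.

We do not identify an exactly optimal policy, and our running time is not polynomial in $k$ or $1/\epsilon$. Whether it can be made so is a natural next question. Another is whether buyouts lead to a similar scheme for unknown or estimated sizes.
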